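# Optimal Coefficients for γ-Weakly θ-Up-Concave Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedramfar and Aggarwal showed that $\gamma$-weakly $\theta$-up-concave functions are upper-linearizable, and asked whether the resulting approximation coefficients are tight. We prove a stronger linearization and a matching lower bound. For $\theta(x)=\|x\|_1^\sigma$, the optimal coefficient is $1-\exp(-\gamma\int_0^1(\frac r{1+r})^\sigma dr)$. It can be approached on every closed convex set containing the origin, and exceeding it takes exponentially many queries even on uniform matroids. The same coefficient can be approached for every smooth log-concave $\theta$ that is homogeneous of degree $\sigma$. More generally, we determine the optimal coefficient for every $\gamma$ and every $\theta(x)=\varphi(\langle w,x\rangle)$ with $\varphi'/\varphi$ nonincreasing and log-convex. This family includes scalings that are flat at the origin. Its optimal coefficient is given by an explicit min–max formula and is also attained online, with one stochastic gradient per round.

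## 1 Introduction

Allocation and diversity objectives often have marginal gains that grow before they shrink. Pedramfar and Aggarwal [1] model them by the class $\mathcal F_{\gamma,\theta}$ of $\gamma$-weakly $\theta$-up-concave functions, in which a scaling function $\theta$ limits this growth. For maximization over a convex set $K\ni0$, their main theorem gives the coefficient

$$\alpha_{\rm PA}=1-\exp\Big(-\frac{\gamma}{R_\theta}\inf_{x\in K^*}\int_0^1\theta(rx)\,dr\Big),\qquad R_\theta=\max_{u,v\in K}\theta(u\vee v),$$

where $K^*$ is the closed convex hull of the maximal points of $K$. They leave its tightness open. For constant $\theta$ it equals $1-e^{-\gamma}$, which is optimal [2]. For nonconstant $\theta$ we know of no improvement for this class, and later work uses the same coefficient [3].

This coefficient has two sources of loss. The constant $R_\theta$ charges every step of the analysis for the largest possible scale, and the infimum over $K^*$ charges for the smallest maximal point. As a result, $\alpha_{\rm PA}$ can be arbitrarily small even for $\theta(x)=\|x\|_1$. We address both losses, with the following results.

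- **A stronger linearization.** Theorem 1 holds for every $\theta$ and contains the main theorem of [1]. It replaces $1/R_\theta$ by an affine function of the comparator and lets the integration path start away from the origin. When $1/\theta$ is smooth and convex, it yields an algorithm that needs neither $R_\theta$ nor $K^*$ (Theorem 2).

- **The optimal coefficient.** Let $\theta(x)=\varphi(\langle w,x\rangle)$ with $\varphi'/\varphi$ nonincreasing and log-convex. Suppose that $\langle w,\cdot\rangle$ has maximum $M$ on $K$ and is at least $m_0$ at maximal points. The best coefficient achievable on all such instances with subexponentially many queries is
$$\alpha^*=1-\exp\Big(-\gamma\inf_{\substack{m_0\le m\le M\\ m>0}}\ \max_{0\le t\le1}\int_0^{1-t}\frac{\varphi(tM+rm)}{\varphi(tM+(1+r)m)}\,dr\Big).\tag{1}$$
Corollary 3 gives the algorithm and Theorem 3 the lower bound.

- **Coefficients independent of the geometry.** For $\theta(x)=\|x\|_1^\sigma$ with $\sigma>0$, our coefficient on every $K$ exceeds the one stated in [1] for matroids, by a factor tending to $2$ as $\sigma\to\infty$. For $\|x\|_p^\sigma$ with $p>1$, we obtain a dimension-free coefficient on matroids, where $\alpha_{\rm PA}$ can tend to zero with the dimension (Section 7).

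- **Online guarantees.** One stochastic gradient per round gives $\alpha^*$-regret $O(\sqrt T)$ when $m_0=M$. In general it gives $\alpha^*$-regret $\tilde O(T^{2/3})$ and $(\alpha^*-\delta)$-regret $\tilde O(\sqrt{T/\delta})$ (Theorem 4).

We do not claim optimality for arbitrary $\theta$. Appendix A describes the earlier ideas that we use.

## 2 Background and Notation

Vector inequalities and the maximum $\vee$ are coordinatewise, $u_+=\max\{u,0\}$, and $\|\cdot\|$ is the Euclidean norm. Let $\gamma\in(0,1]$, and let $\theta:[0,1]^d\to\mathbb R_{\ge0}$ be continuous, monotone, and positive away from the origin. The class $\mathcal F_{\gamma,\theta}$ of [1] consists of the monotone $C^1$ functions $f:[0,1]^d\to\mathbb R_{\ge0}$ with

$$\frac{\gamma\theta(x)}{\theta(y)}\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\frac{\theta(y)}{\gamma\theta(x)}\langle\nabla f(x),y-x\rangle\qquad(y\ge x\ne0).\tag{2}$$

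When $\theta(0)>0$, continuity extends (2) to $x=0$. The class for $\theta(x)=\|x\|_p^\sigma$ is written $\mathcal F_{\gamma,p,\sigma}$.

Throughout, $K\subseteq[0,1]^d$ is closed and convex, $0\in K\neq\{0\}$, and $D$ is the diameter of $K$. Every point of $K$ lies below a maximal point, so a monotone objective has a maximizer that is a maximal point. An *action set* is a closed convex set $K'$ with $K^*\subseteq K'\subseteq K$.

A stochastic gradient oracle $\mathcal Q_f$ returns, at $z\in K$, a vector of norm at most $B$ whose conditional mean is $\nabla f(z)$. In particular, $f$ varies by at most $BD$ on $K$. In the online problem, $f_1,\dots,f_T\in\mathcal F_{\gamma,\theta}$ are fixed in advance, and in round $i$ the learner plays $X_i\in K$ and then queries $\mathcal Q_{f_i}$. Its $\alpha$-regret is $\alpha\max_{y\in K}\sum_if_i(y)-\mathbb E\sum_if_i(X_i)$.

A class is *upper-linearizable* [4] with coefficient $\alpha$ if there are maps $\mathfrak g$ and $h$ with $\alpha f(y)-f(h(x))\le\langle\mathfrak g(f,x),y-x\rangle$ for all $f,x,y$.

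## 3 Admissible and Regular Scaling Functions

**Definition 1.** A scaling function $\theta$ is *admissible* if it extends to a continuous monotone function on $\mathbb R^d_{\ge0}$ such that, away from the origin, $\theta$ is positive and $C^1$ and $1/\theta$ is convex.

Log-concavity of $\theta$ implies convexity of $1/\theta$. For example, $\prod_j\langle w_j,x\rangle^{\sigma_j}$ is admissible for any number of positive vectors $w_j$ and exponents $\sigma_j\ge0$.

**Definition 2.** A *profile* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ that is positive and $C^2$ on $(0,\infty)$, with $\kappa=\varphi'/\varphi$ nonincreasing. It is *regular* if $\kappa\equiv0$ or $\kappa$ is positive and log-convex. A *ridge scaling* is a function $\theta(x)=\varphi(\langle w,x\rangle)$ with $\varphi$ a profile and $w\in\mathbb R^d_{>0}$.

Ridge scalings are admissible. The profiles $s^\sigma$, $e^{-c/s}$, $e^{cs}$ and $1-e^{-s}$ are regular. Sums of log-convex functions are log-convex, so products of regular profiles are regular. The scalings in the examples of [1, Appendix D] all have regular profiles.

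Since $\kappa$ is nonincreasing, for every profile and every $m>0$,

$$s\mapsto\varphi(s)/\varphi(s+m)\quad\text{is nondecreasing and at most }1.\tag{3}$$

A pair $(w,K)$ has *type* $(m_0,M)$, where $0\le m_0\le M$ and $M>0$, if $\max_{x\in K}\langle w,x\rangle=M$ and $\langle w,y\rangle\ge m_0$ for every maximal point $y$. One may always take $m_0=0$. A matroid independence polytope of rank $M$, with $w=\mathbf 1$, has type $(M,M)$.

We write $\Lambda_\varphi(m,M)$ for the maximum over $t$ in (1). We write $\alpha^*(m_0,M)$ for the coefficient (1) when the type matters.

## 4 A Linearization with a Variable Normalization

Put $\rho(z,y)=\theta(z)/\theta(z\vee y)$, with $\rho(z,y)=0$ if $\theta(z)=0$. Given $x\in K$ and an *anchor* $(t,v)\in[0,1]\times K$, define

$$z_r=tv+rx\quad(0\le r\le1-t),\qquad h(x)=z_{1-t}.$$

These points lie in $K$.

**Theorem 1.** Fix $x\in K$, an anchor $(t,v)$, and a set $Y\subseteq K$. Let $\lambda:[0,1-t]\to[0,1]$ and $q:[0,1-t]\to\mathbb R^d$ be bounded and measurable, with

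$$\rho(z_r,y)\ge\lambda(r)-\langle q(r),y-x\rangle\qquad\text{for all }r\text{ and all }y\in Y.\tag{4}$$

Let $l(r)=-\gamma\int_r^{1-t}\lambda$. For $f\in\mathcal F_{\gamma,\theta}$ and $V\ge0$, define

$$\mathfrak g_V(f,x)=\int_0^{1-t}e^{l(r)}\Big[\nabla f(z_r)+\gamma\big(V-f(z_r)\big)_+\,q(r)\Big]dr.$$

Then every $y\in Y$ with $f(y)\ge V$ satisfies

$$\langle\mathfrak g_V(f,x),y-x\rangle\ge\Big(1-e^{-\gamma\int_0^{1-t}\lambda}\Big)V-f(h(x)).\tag{5}$$

*Proof.* *A pointwise bound.* For $z\in K$ we have $0\le z\vee y-z\le y$, $\nabla f(z)\ge0$, and $f(z\vee y)\ge\max\{f(z),V\}$. The upper inequality in (2) therefore gives

$$\langle\nabla f(z),y\rangle\ge\langle\nabla f(z),z\vee y-z\rangle\ge\gamma\rho(z,y)\big(V-f(z)\big)_+.$$

If $\theta(z)=0$, this holds trivially. Take $z=z_r$, apply (4), and subtract $\langle\nabla f(z_r),x\rangle=\frac d{dr}f(z_r)$. Since $\lambda\ge0$,

$$\Big\langle\nabla f(z_r)+\gamma\big(V-f(z_r)\big)_+q(r),\,y-x\Big\rangle\ge\gamma\lambda(r)\big(V-f(z_r)\big)-\frac d{dr}f(z_r).$$

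*Integration.* After multiplication by $e^{l(r)}$, the right side is almost everywhere the derivative of the Lipschitz function $e^{l(r)}(V-f(z_r))$. Its integral is $V-f(h(x))-e^{l(0)}(V-f(z_0))$. Now use $f(z_0)\ge0$. ∎

If $q=0$, the surrogate does not depend on $V$, so we may take $V=f(y)$. The further choices $t=0$ and $\lambda(r)=\theta(rx)/R_\theta$ give [1, Theorem 4]. The best choice with $q=0$ and $Y=K$ is the following.

**Corollary 1.** For any $\theta$ and any anchor, take $\lambda(r)=\min_{y\in K}\rho(z_r,y)$ and $q=0$. Then (5) holds with $V=f(y)$ for all $x,y\in K$.

Here $\int\lambda\ge(1-t)\theta(tv)/R_\theta$. Thus, for $0<t<1$ and $v\ne0$, the coefficient is uniformly positive on all of $K$. A nonzero $q$ lets us also replace the worst comparator by the current point.

**Corollary 2.** Let $\theta$ be admissible, $tv\ne0$, and $R\in[R_\theta,\infty]$. Then (4) holds for $Y=K$ with

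$$\lambda(r)=\frac{\theta(z_r)}{\min\{\theta(z_r+x),R\}},\qquad q(r)=\begin{cases}\lambda(r)\nabla\log\theta(z_r+x)&\text{if }\theta(z_r+x)<R,\\0&\text{otherwise.}\end{cases}$$

*Proof.* In the second case, use $\theta(z_r\vee y)\le R$. In the first, monotonicity of $\theta$ and convexity of $1/\theta$ give

$$\frac1{\theta(z_r\vee y)}\ge\frac1{\theta(z_r+y)}\ge\frac{1-\langle\nabla\log\theta(z_r+x),y-x\rangle}{\theta(z_r+x)}.$$

Multiply by $\theta(z_r)$. ∎

## 5 Main Algorithm

Let $\theta$ be admissible and let $K'$ be an action set. Write $\Lambda(x;t,v)=\int_0^{1-t}\lambda$, with $\lambda$ as in Corollary 2. A finite list of anchors with $tv\ne0$ has *quality* $\Lambda>0$ if every $x\in K'$ has an anchor in the list with $\Lambda(x;t,v)\ge\Lambda$.

By continuity in $x$ and compactness, such a list exists for every positive

$$\Lambda<\inf_{x\in K'}\ \sup_{tv\ne0}\ \Lambda(x;t,v).\tag{6}$$

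The list does not depend on $f$, and we give it explicitly for ridge and homogeneous scalings. For $K'=K^*$ and $R=R_\theta$, letting $t\downarrow0$ shows that the coefficient corresponding to the right side of (6) is at least $\alpha_{\rm PA}$.

Fix a list of quality $\Lambda$. Let $L$ be the maximum of $\|\nabla\log\theta(z_r+x)\|$ over its anchors, all $x\in K'$, and all $r$. Put $\alpha=1-e^{-\gamma\Lambda}$ and $G=B(1+DL)$.

**Algorithm 1.** Given $\epsilon>0$, start at any $x_1\in K'$. For $i=1,\dots,T$:

1. Choose an anchor with $\Lambda(x_i;t,v)\ge\Lambda$. Set $h_i=tv+(1-t)x_i$ and $V_i=(f(h_i)+\epsilon)/\alpha$.
2. Draw $r$ uniformly from $[0,1-t]$. With $z_r,l,q$ evaluated for $x_i$, set
$$g_i=(1-t)e^{l(r)}\big[\mathcal Q_f(z_r)+\gamma(V_i-f(z_r))_+q(r)\big].$$
3. Let $x_{i+1}$ be the projection of $x_i+\epsilon G^{-2}g_i$ onto $K'$.

Return the best of $h_1,\dots,h_T$.

Each step uses two function values and one stochastic gradient, all at points of $K$.

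**Theorem 2.** For every $f\in\mathcal F_{\gamma,\theta}$, Algorithm 1 returns a point of value at least $\alpha\max_Kf-\epsilon$ with probability at least $1-G^2D^2/(\epsilon^2T)$.

*Proof.* Let $y\in K'$ maximize $f$ over $K$. Let $E_i$ be the event that $f(h_j)<\alpha f(y)-\epsilon$ for all $j\le i$. It is determined before the sampling in step $i$.

On $E_i$ we have $V_i\le f(y)$, so $(V_i-f(z_r))_+\le BD$ and $\|g_i\|\le G$. By Theorem 1, the conditional mean of $\langle g_i,y-x_i\rangle$ is then at least $\alpha V_i-f(h_i)=\epsilon$. Projection does not increase the distance to $y$, and $E_{i+1}\subseteq E_i$. Hence

$$\mathbb E\big[1_{E_{i+1}}\|x_{i+1}-y\|^2\big]\le\mathbb E\big[1_{E_i}\|x_i-y\|^2\big]-\epsilon^2G^{-2}\Pr(E_i).$$

Summing gives $T\epsilon^2G^{-2}\Pr(E_T)\le D^2$. ∎

**Corollary 3.** For a ridge scaling of type $(m_0,M)$ and small $\delta$ with $1/\delta\in\mathbb N$, Theorem 2 applies with $\alpha\ge\alpha^*-\delta$ and $L\le\kappa(\delta M)\|w\|$.

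*Proof.* Take $R=\infty$ and $K'=\{x\in K:\langle w,x\rangle\ge m_0\}$. Use the anchors $(t,v)$ with $t\in\{\delta,2\delta,\dots,1\}$ and one fixed $v\in K$ with $\langle w,v\rangle=M$. If $m=\langle w,x\rangle>0$, then $\Lambda(x;t,v)$ is the integral in (1). By (3), rounding its maximizing $t$ up to the grid loses at most $\delta$. If $x=0$, then $\Lambda(x;\delta,v)=1-\delta$. The bound on $L$ holds because $\kappa$ is nonincreasing. ∎

## 6 The Coefficient Is Optimal for Regular Profiles

**Theorem 3.** Fix a regular profile $\varphi$, a type $(m_0,M)$, and constants $\gamma\in(0,1]$ and $\epsilon>0$. There is $c_0>0$ such that, for infinitely many $d$, some pair $(w,K)$ of this type has the following property, with $\theta=\varphi(\langle w,\cdot\rangle)$.

For every randomized algorithm that makes at most $e^{c_0d}$ exact value and gradient queries anywhere in $[0,1]^d$ and outputs $X\in K$, there is $f\in\mathcal F_{\gamma,\theta}$ with

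$$\mathbb Ef(X)\le(\alpha^*+\epsilon)\max_Kf.$$

Moreover, $\frac12\le\max_Kf\le1$, and $\|\nabla f\|$ is bounded independently of $d$. If $m_0=M$, then $K$ can be taken to be a uniform matroid polytope and $w$ a multiple of $\mathbf 1$.

The proof hides a random set of coordinates, as in [2, 8, 9]. The difficulty is to satisfy both inequalities in (2), for all ordered pairs of points, while keeping the pointwise bound of Theorem 1 nearly tight. Define

$$\mu(s)=\frac{\varphi(s)}{\varphi(s+1)},\qquad\Phi(u,c)=1-\exp\Big(-\gamma\int_c^{c+u}\mu(s)\,ds\Big).$$

In the next statement, $a$ is the mass on the hidden set, $b$ is the mass on coordinates that look the same, and $c$ is the mass on an anchor coordinate. The proof is in Appendix B.

**Proposition 1.** Let $\varphi$ be regular and $0<\delta\le1/8$. There is a monotone $C^1$ function $F:[0,1]\times\mathbb R_{\ge0}^2\to[0,1]$ such that:

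1. $F$ satisfies (2) for the scaling $\varphi(a+b+c)$.
2. $F(a,b,c)=\Phi(a+b,c)$ whenever $a\le\delta$.
3. $F(1,0,0)\ge1-(4\delta)^{\nu}$, where $\nu=\varphi(1/2)/\varphi(2)$.

*Proof of Theorem 3.* *Parameters.* Fix $\eta\in(0,1/4)$. Choose a positive $m\in[m_0,M]$ with $1-e^{-\gamma\Lambda_\varphi(m,M)}\le\alpha^*+\eta$. Replacing $\varphi$ by $\varphi(m\,\cdot)$ and dividing $w,m_0,M$ by $m$, we may assume $m=1$.

Choose $\delta$ so that $F(1,0,0)\ge1-\eta$. By (3), $\int_0^\infty\mu=\infty$, so some $u^*>1$ has $\Phi(u^*-1,0)\ge1-\eta$. Let $\Psi$ be concave, nondecreasing and $C^1$ on $[0,1]$, equal to the identity on $[0,1-2\eta]$, and constant on $[1-\eta,1]$.

*The instance.* For a large integer $k$, put $n=\lceil2u^*/\delta\rceil k$ and $d=n+1$. Define

$$K=\Big\{x\in[0,1]^{n+1}:x_0+\frac1k\sum_{i=1}^nx_i\le1\Big\},\qquad w=\Big(M,\frac1k,\dots,\frac1k\Big).$$

The constraint is tight at maximal points, so there $\langle w,x\rangle=1+(M-1)x_0\in[1,M]$. Thus the pair has type $(m_0,M)$. If $m_0=M$, delete the coordinate $x_0$ and read $x_0=0$ below.

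For a $k$-element set $A\subseteq[n]$, let

$$a=\frac1k\sum_{i\in A}x_i,\qquad b=\frac1k\sum_{i\in[n]\setminus A}x_i,\qquad c=Mx_0,$$

and put $f_A(x)=\Psi(F(a,b,c))$ and $f_0(x)=\Psi(\Phi(a+b,c))$. The function $f_0$ does not depend on $A$.

The nonnegative linear map $x\mapsto(a,b,c)$ preserves (2), and $a+b+c=\langle w,x\rangle$. Composition with $\Psi$ also preserves (2), because

$$\Psi'(u')(u'-u)\le\Psi(u')-\Psi(u)\le\Psi'(u)(u'-u).$$

Hence $f_A\in\mathcal F_{\gamma,\theta}$. The linear map has norm bounded independently of $k$ and sends the cube into a fixed compact set, which gives the gradient bound.

*The gap.* The point $\mathbf 1_A$ is feasible and $f_A(\mathbf 1_A)\ge1-2\eta$. If $x\in K$ and $x_0=t$, then $a+b\le1-t$, so

$$f_0(x)\le\Phi(1-t,tM)\le1-e^{-\gamma\Lambda_\varphi(1,M)}\le\alpha^*+\eta.$$

*Queries do not reveal $A$.* Fix $x$ in the cube and draw $A$ uniformly. If $a+b>u^*$, then near $x$ both $F$ and $\Phi$ are at least $\Phi(b,0)\ge1-\eta$. So $f_A=f_0$ near $x$.

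Otherwise $\mathbb Ea=(a+b)k/n\le\delta/2$. By Hoeffding's inequality [12], the mean of $k$ numbers in $[0,1]$ sampled without replacement exceeds its expectation by $\zeta$ with probability at most $e^{-2k\zeta^2}$. Thus $a<\delta$, and again $f_A=f_0$ near $x$, except with probability at most $e^{-k\delta^2/2}$.

Fix the algorithm's random bits and run it on $f_0$. Its at most $Q$ queries and its output do not depend on $A$. Except with probability at most $(Q+1)e^{-k\delta^2/2}$, the run on $f_A$ is identical and $f_A(X)=f_0(X)$. For $Q\le e^{k\delta^2/4}$ and large $k$, some $A$ therefore has $\mathbb Ef_A(X)\le\alpha^*+2\eta$. Since $d=O(k)$, choosing $\eta$ small proves the theorem. ∎

**Example 1 (a profile that is flat at the origin).** For $\varphi(s)=e^{-1/s}$ we have $0<\alpha^*(0,M)<\alpha^*(M,M)$. So general convex sets are strictly harder than matroids with the same $M$.

For positivity, $t=1/2$ and (3) give $\Lambda_\varphi(m,M)\ge\varphi(M/2)/(2\varphi(3M/2))$. For the strict inequality, note that at $m=M$ the unique maximizer in (1) is $t=0$. At $t=0$ the integral is $\int_0^1e^{-1/(mr(1+r))}dr$, which has positive derivative in $m$. By the envelope theorem, $\Lambda_\varphi(m,M)<\Lambda_\varphi(M,M)$ for $m$ slightly below $M$. The integral at $t=0$ tends to zero as $m\downarrow0$, so both optimizations in (1) are needed.

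## 7 Homogeneous Scalings and Matroid Constraint Sets

Let $I_\sigma=\int_0^1\big(\frac r{1+r}\big)^\sigma dr$.

**Corollary 4.** Let $\theta$ be admissible and homogeneous of degree $\sigma\ge0$ on $\mathbb R^d_{\ge0}$. For every $K$ and small $\delta>0$, Theorem 2 applies with $K'=K$ and $\alpha\ge1-e^{-\gamma I_\sigma}-\delta$. The coefficient $1-e^{-\gamma I_\sigma}$ is optimal for $\mathcal F_{\gamma,1,\sigma}$, already on uniform matroid polytopes.

*Proof.* Use $R=\infty$ and a single anchor $(\delta,v)$ with $v\ne0$. Since $z_r\ge rx$, we have $z_r+x\le(1+1/r)z_r$, and hence $\lambda(r)\ge(\frac r{1+r})^\sigma$. The anchor therefore has quality $I_\sigma-\delta$.

For $\varphi(s)=s^\sigma$ we have $\Lambda_\varphi(M,M)=I_\sigma$. Theorem 3 gives optimality, because multiplying $\theta$ by a constant does not change the class. ∎

For matroids, [1] states the coefficient $1-\exp(-\gamma/(2^\sigma(\sigma+1)))$. The substitution $u=2r/(1+r)$ gives

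$$2^\sigma(\sigma+1)I_\sigma=\int_0^1\frac2{(2-u)^2}\,(\sigma+1)u^\sigma\,du.$$

This is the mean of a strictly increasing function under the density $(\sigma+1)u^\sigma$. It increases strictly from $1$ at $\sigma=0$ to $2$ as $\sigma\to\infty$. So the coefficient of [1] is not tight for any $\sigma>0$. For $\gamma=1$ the values are as follows.

| $\sigma$ | [1], matroids | Optimal, for matroids and for general $K$ |
|---|---|---|
| 1 | 0.2212 | $1-2/e\approx0.2642$ |
| 2 | 0.0800 | $1-4e^{-3/2}\approx0.1075$ |
| 4 | 0.0124 | 0.0189 |

For other norms we use Corollary 1.

**Corollary 5.** For $p\ge1$, the class $\mathcal F_{\gamma,p,\sigma}$ is upper-linearizable on every $K$ with coefficient $1-\exp(-\gamma(1-t)(1+t^{-p})^{-\sigma/p})$, for any $t\in(0,1)$.

*Proof.* Let $v$ maximize $\|\cdot\|_p$ on $K$. Then $\|z_r\|_p\ge t\|y\|_p$ and $\|z_r\vee y\|_p^p\le\|z_r\|_p^p+\|y\|_p^p$. Hence $\rho(z_r,y)\ge(1+t^{-p})^{-\sigma/p}$. ∎

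This extends the jump-start estimate of Ghadiri, Santiago and Shepherd [5] from $p=1$. On a matroid polytope, the indicator of any basis serves as $v$. On the uniform matroid of rank $k\le d/2$, by comparison, $\alpha_{\rm PA}\le(k/d)^{\sigma(1-1/p)}$.

## 8 Results for Online Settings

The level $V$ in Algorithm 1 is not available online. For ridge scalings we instead cut $K$ into slices on which $\langle w,\cdot\rangle$ is nearly constant, and use $q=0$ on each slice. The next theorem is proved in Appendix C.

**Theorem 4.** Consider a ridge scaling of type $(m_0,M)$. Let $N\ge1$ be an integer, and put

$$\delta=\frac{M-m_0}{NM},\qquad\mathcal R=BD\big(1+2\sqrt{\ln N}\big)\sqrt{2NT}.$$

There is an algorithm with one stochastic gradient query in $K$ per round whose $(\alpha^*-\delta)$-regret is at most $\mathcal R$ and whose $\alpha^*$-regret is at most $\mathcal R+\delta BDT$.

Taking $N=\lceil T^{1/3}\rceil$ gives $\alpha^*$-regret $\tilde O(T^{2/3})$. If $m_0=M$, taking $N=1$ gives $O(\sqrt T)$.

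When $m_0=M$, the proof provides an upper-linearization on $K^*$ with $h=\mathrm{Id}$, and $e^{l(Z)}\mathcal Q_f(Zx)$ with $Z$ uniform on $[0,1]$ is an unbiased estimator of norm at most $B$. These are the properties used in [1, Theorems 5, 7 and 8]. Their bounds therefore hold with $\alpha^*$ under the same oracle assumptions:

- adaptive regret $O(\sqrt T)$;
- semi-bandit adaptive regret $O(T^{2/3})$;
- dynamic regret $O(\sqrt{T(1+P_T)})$ against comparator sequences in $K^*$ of path length $P_T$.

For regular profiles, $\alpha^*$ is also optimal online. Suppose a learner with polynomially many queries had $(\alpha^*+\epsilon)$-regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$. Running it on one fixed function for polynomially many rounds and returning a random action would contradict Theorem 3.

## 9 Conclusion

Formula (1) is the optimal offline and online coefficient for every $\gamma$ and every regular profile, which answers the tightness question of [1] for these scalings. The optimal coefficient for $\|x\|_p^\sigma$ with $p>1$ remains open. We also do not know whether the offline coefficient of Section 5 can be attained online for every admissible $\theta$.

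## Appendix A: Related Work

**Linearization.** The function class and the argument that Theorem 1 extends come from [1], and upper-linearizability comes from [4]. Exponentially weighted gradients along a ray were used by Zhang et al. [6], following the non-oblivious search of Filmus and Ward [7]. Our anchor is the jump start of [5]. Working with a target level resembles fractional programming [11], and the slices resemble the guess of a linear term in [10]. Our addition is the affine bound (4), with the corresponding correction to the surrogate.

**Lower bounds.** Our scheme of hiding a set and making the objective symmetric at typical queries follows Vondrák [8]. Harshaw et al. [9] prove the barrier $1-e^{-\gamma}$ for weakly submodular set functions. Pedramfar and Aggarwal [2] prove it for continuous functions, which covers constant $\varphi$ in Theorem 3. They also smooth their construction by averaging. For nonconstant $\varphi$, our hard function must allow increasing marginal gains, and its construction is the new part of the lower bound.

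## Appendix B: Proof of Proposition 1

We begin with a differential inequality.

**Lemma 1.** Let $\varphi$ be regular and fix $\bar a\in[0,1)$. For $p>0$, put $s=p+\bar a$ and

$$J(p)=\int_0^{\bar a}\frac{\varphi(p+t)}{\varphi(p+1)}\frac{dt}{1-t},\qquad W=\kappa(s)J'(p)-J''(p),\qquad\psi(\tau)=\kappa(s)\mu(\tau)-\mu'(\tau).$$

Then $J'(p)\ge0$, $W\ge0$, and $W+\psi(p)\ge0$.

*Proof.* The first claim follows from (3). If $\kappa\equiv0$, all three quantities vanish, so assume $\kappa>0$. Write $\beta=p+1$, $\kappa_\tau=\kappa(\tau)$, and $u=\beta-\tau$.

Differentiating $J=\varphi(\beta)^{-1}\int_p^s\varphi(\tau)u^{-1}d\tau$ in $p$ gives

$$J'+\mu(p)=\frac{\varphi(s)}{\varphi(\beta)}\Big[\frac1{1-\bar a}-\int_0^{\bar a}\frac{\varphi(p+t)}{\varphi(s)}\Big(\frac{\kappa_\beta}{1-t}+\frac1{(1-t)^2}\Big)dt\Big].$$

Differentiating again gives

$$W+\psi(p)=\kappa_\beta\big(J'+\mu(p)\big)+\frac S{\varphi(\beta)},\qquad S=\int_p^s\frac{\varphi(\tau)}u\Big[(\kappa_\tau-\kappa_s)\Big(\kappa_\beta+\frac1u\Big)+\kappa'(\beta)\Big]d\tau.\tag{7}$$

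Let $\zeta=-\kappa'(\beta)/\kappa_\beta\ge0$ and $\chi(\tau)=1-e^{-\zeta(s-\tau)}$, so that $\chi'=\zeta\chi-\zeta$. Log-convexity gives $(\log\kappa)'\le-\zeta$ on $(0,\beta]$. Hence, for $p\le\tau\le s$,

$$\kappa_\tau-\kappa_s\ge\chi(\tau)\kappa_\tau,\qquad\kappa_\tau\ge\kappa_\beta e^{\zeta u}\ge\kappa_\beta(1+\zeta u).\tag{8}$$

The bracket in $S$ is therefore at least

$$\chi\kappa_\tau\kappa_\beta+\chi\kappa_\beta\frac{1+\zeta u}u-\zeta\kappa_\beta=\kappa_\beta\Big(\kappa_\tau\chi+\frac\chi u+\chi'\Big).$$

So the integrand of $S$ is at least $\kappa_\beta\frac d{d\tau}(\varphi\chi/u)$. Since $\chi(s)=0$ and $u=1$ at $\tau=p$, we get $S\ge-\kappa_\beta\varphi(p)\chi(p)$. By (7) and $J'\ge0$,

$$W+\psi(p)\ge\kappa_\beta\mu(p)\big(1-\chi(p)\big)\ge0.$$

Subtracting $\psi(p)=\mu(p)(\kappa_s-\kappa_p+\kappa_\beta)$ gives $W\ge\mu(p)(\kappa_p-\kappa_s-\kappa_\beta\chi(p))$. This is nonnegative by (8). ∎

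**The construction.** Fix $\xi\in[\delta,2\delta]$. For a point $(a,b,c)$, put

$$\bar a=(a-\xi)_+,\qquad s=a+b+c,\qquad p=s-\bar a.$$

With $J$ as in Lemma 1, and $J=0$ when $\bar a=0$, define

$$U=\gamma\int_c^p\mu(\tau)\,d\tau+J(p),\qquad F_\xi=1-e^{-U}.$$

The function $F_\xi$ is continuous and is $C^1$ off the plane $a=\xi$. Away from that plane and the origin, write $H=(H_a,H_b,H_c)=\nabla F_\xi/\varphi(s)$. We prove (2) for $F_\xi$ one coordinate at a time, and then average over $\xi$.

**Step 1: the coordinates $b$ and $c$.** By (3) and Lemma 1,

$$U_b=\gamma\mu(p)+J'(p)\ge0,\qquad U_c=\gamma\big(\mu(p)-\mu(c)\big)+J'(p)\ge0.$$

Thus $e^{-U}$ is nonincreasing in $b$ and $c$. The derivative of $U_b/\varphi(s)$ in either $b$ or $c$ is $-(W+\gamma\psi(p))/\varphi(s)$. This is nonpositive, because

$$W+\gamma\psi(p)=(1-\gamma)W+\gamma\big(W+\psi(p)\big)\ge0.$$

For $c>0$, the derivative of $U_c/\varphi(s)$ in $c$ is $-(W+\gamma\psi(p)-\gamma\psi(c))/\varphi(s)$. If $\psi(c)\le0$, this is nonpositive by the last display. If $\psi(c)>0$, write

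$$\psi(\tau)=\mu(\tau)\big(\kappa(s)-\kappa(\tau)+\kappa(\tau+1)\big).$$

Both factors are positive at $c$. Both are nondecreasing in $\tau$, by (3) and the convexity of $\kappa$. Hence $\psi(p)\ge\psi(c)$, and $W\ge0$ again makes the derivative nonpositive. Continuity extends the resulting monotonicity to $c=0$.

Finally,

$$H_a=\frac{\gamma e^{-U}}{\varphi(s+1)}\quad(a<\xi),\qquad H_a=\frac{e^{-U}}{\varphi(p+1)(1-\bar a)}\quad(a>\xi).\tag{9}$$

We conclude that $H\ge0$, that $H_a$ and $H_b$ are nonincreasing in both $b$ and $c$, and that $H_c$ is nonincreasing in $c$.

**Step 2: the coordinate $a$.** Fix $b,c$ and regard $F_\xi,U,H_a$ as functions of $s$. Put $p_0=b+c+\xi$, $\beta=p_0+1$, and $\omega=1/\varphi$. The function $\omega$ is convex and nonincreasing, and $s<\beta$ throughout. We claim that, for $0<s_1<s_2$ different from $p_0$,

$$\gamma\varphi(s_1)H_a(s_2)\le\frac{F_\xi(s_2)-F_\xi(s_1)}{s_2-s_1}\le\gamma^{-1}\varphi(s_2)H_a(s_1).\tag{10}$$

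*Case $s_2<p_0$.* Here $F_\xi'=\varphi H_a$, and $H_a$ is nonincreasing by (9). So (10) holds even with $\gamma$ replaced by $1$.

*Case $s_1\ge p_0$.* We again prove (10) with $\gamma$ replaced by $1$. At $s_1=p_0$ we use the right limit $H_+$ of $H_a$. In this range,

$$U'(s)=\frac{\omega(\beta)}{\omega(s)(\beta-s)},\qquad H_a(s)=\frac{e^{-U(s)}\omega(\beta)}{\beta-s}.$$

For a nonincreasing affine function $\ell$ with $\ell(\beta)=\omega(\beta)$, put $E(s)=\ell(s)/(\beta-s)$. Then

$$(\log E)'(s)=\frac{\omega(\beta)}{\ell(s)(\beta-s)},\qquad E(s_2)-E(s_1)=\frac{\omega(\beta)(s_2-s_1)}{(\beta-s_1)(\beta-s_2)}.$$

First choose $\ell$ with $\ell(s_2)=\omega(s_2)$. Convexity gives $\ell\le\omega$ on $[s_1,s_2]$, so $U'\le(\log E)'$ there. Hence

$$F_\xi(s_2)-F_\xi(s_1)\le e^{-U(s_1)}\Big(1-\frac{E(s_1)}{E(s_2)}\Big)=\varphi(s_2)H_a(s_1)(s_2-s_1).$$

Next choose $\ell$ with $\ell(s_1)=\omega(s_1)$. Now $\ell\ge\omega$ on $[s_1,s_2]$, so $U'\ge(\log E)'$ there. Hence

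$$F_\xi(s_2)-F_\xi(s_1)\ge e^{-U(s_2)}\Big(\frac{E(s_2)}{E(s_1)}-1\Big)=\varphi(s_1)H_a(s_2)(s_2-s_1).$$

*Case $s_1<p_0<s_2$.* By (9), the left limit of $H_a$ at $p_0$ is $\gamma H_+$, so $H_+\le H_a(s_1)/\gamma$. Splitting the increment at $p_0$ and using the first two cases gives the upper bound in (10).

For the lower bound, the two inequalities of the second case on $[p_0,s_2]$ imply $H_+\ge\varphi(p_0)\omega(s_2)H_a(s_2)$. Therefore

$$\begin{aligned}F_\xi(s_2)-F_\xi(s_1)&\ge\gamma\varphi(s_1)H_+(p_0-s_1)+\varphi(p_0)H_a(s_2)(s_2-p_0)\\&\ge\gamma\varphi(s_1)H_a(s_2)\,\varphi(p_0)\big[\omega(s_2)(p_0-s_1)+\omega(s_1)(s_2-p_0)\big]\\&\ge\gamma\varphi(s_1)H_a(s_2)(s_2-s_1),\end{aligned}$$

where the last step uses convexity of $\omega$. This proves (10).

**Step 3: arbitrary ordered pairs.** Let $0\ne P\le P'$ lie off the plane $a=\xi$. Let $s,s'$ be their coordinate sums, and write $P'-P=(\Delta_a,\Delta_b,\Delta_c)$.

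Move from $P$ to $P'$ by raising $c$, then $b$, then $a$. By Step 1 and (10), the three increments of $F_\xi$ are at most

$$\varphi(s')H_c(P)\Delta_c,\qquad\varphi(s')H_b(P)\Delta_b,\qquad\gamma^{-1}\varphi(s')H_a(P)\Delta_a.$$

If we instead raise $a$, then $b$, then $c$, the increments are at least

$$\gamma\varphi(s)H_a(P')\Delta_a,\qquad\varphi(s)H_b(P')\Delta_b,\qquad\varphi(s)H_c(P')\Delta_c.$$

All terms are nonnegative, so

$$\gamma\varphi(s)\langle H(P'),P'-P\rangle\le F_\xi(P')-F_\xi(P)\le\gamma^{-1}\varphi(s')\langle H(P),P'-P\rangle.$$

This is (2).

**Step 4: averaging.** Define $F=\delta^{-1}\int_\delta^{2\delta}F_\xi\,d\xi$. For $a<\xi$ we have $F_\xi=\Phi(a+b,c)$, which is $C^1$ up to the boundary. For $a>\xi$ we have $p\ge\delta$ and $\bar a\le1-\delta$. So the functions $F_\xi$ are Lipschitz on compact sets, uniformly in $\xi$.

At any given point, $\nabla F_\xi$ exists and is continuous for all but at most one $\xi$. By dominated convergence, $F$ is $C^1$ and $\nabla F$ is the average of the $\nabla F_\xi$. The function $F$ is monotone with values in $[0,1]$. For each fixed pair of points, (2) is linear in the function and holds for almost every $\xi$. This proves property 1, and property 2 is immediate.

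At $(1,0,0)$ we have $p=\xi$ and $\bar a=1-\xi$, so

$$U\ge\nu\int_{1/2}^{1-\xi}\frac{dt}{1-t}\ge\nu\ln\frac1{4\delta}.$$

This proves property 3. ∎

## Appendix C: Proof of Theorem 4

**Linearization on a slice.** For $1\le j\le N$, put $m_j=m_0+j\delta M$ and

$$K_j=\{x\in K:m_j-\delta M\le\langle w,x\rangle\le m_j\}.$$

These sets are nonempty, closed and convex, and they cover the maximal points. Fix $v\in K$ with $\langle w,v\rangle=M$. Let $t_j^*$ attain $\Lambda_\varphi(m_j,M)$, and let $\lambda_j$ be the corresponding integrand in (1). Use the anchor $(t_j,v)$ with $t_j=\min\{1,t_j^*+\delta\}$, and let $h_j$, $l_j$ and $\mathfrak g_j$ be as in Theorem 1 with $q=0$.

Suppose $t_j<1$ and $x,y\in K_j$. Then $s=\langle w,z_r\rangle\ge t_j^*M+rm_j$, so (3) gives

$$\rho(z_r,y)\ge\frac{\varphi(s)}{\varphi(s+m_j)}\ge\lambda_j(r).$$

Also $\int_0^{1-t_j}\lambda_j\ge\Lambda_\varphi(m_j,M)-\delta$. Theorem 1 yields

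$$(\alpha^*-\delta)f(y)-f(h_j(x))\le\langle\mathfrak g_j(f,x),y-x\rangle\qquad(x,y\in K_j).\tag{11}$$

If $t_j=1$, then $\alpha^*\le\delta$ and $\mathfrak g_j=0$, so (11) still holds. Applying (11) to $f-f(0)\in\mathcal F_{\gamma,\theta}$ also gives

$$\alpha^*f(y)-f(h_j(x))\le\langle\mathfrak g_j(f,x),y-x\rangle+\delta BD.\tag{12}$$

**The algorithm.** Maintain points $x_{i,j}\in K_j$ and a distribution $\pi_i$ on $[N]$, initially uniform. In round $i$, play $h_{i,j}=h_j(x_{i,j})$ with probability $\pi_{i,j}$. Independently draw a uniform index $j\in[N]$, a uniform $Z\in[0,1]$, and a fair coin.

- On heads, put $r=(1-t_j)Z$ and $\hat g_{i,j}=2N(1-t_j)e^{l_j(r)}\mathcal Q_{f_i}(t_jv+rx_{i,j})$.
- On tails, put $\hat u_{i,j}=2N\langle\mathcal Q_{f_i}(Zh_{i,j}),h_{i,j}\rangle$.

Set all other estimates to zero. Conditionally on the past, every $j$ satisfies

$$\mathbb E\hat g_{i,j}=\mathfrak g_j(f_i,x_{i,j}),\qquad\mathbb E\|\hat g_{i,j}\|^2\le2NB^2,$$

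$$\mathbb E\hat u_{i,j}=f_i(h_{i,j})-f_i(0),\qquad\mathbb E\hat u_{i,j}^2\le2NB^2D^2.$$

Update each $x_{i,j}$ by projected gradient ascent on $K_j$, with step $\eta_1=D/(B\sqrt{2NT})$. Update $\pi_{i+1,j}\propto\pi_{i,j}e^{\eta_2\hat u_{i,j}}$, with $\eta_2=\sqrt{\ln N/(2NT)}/(BD)$.

**The regret.** If $T<2N\ln N$, the trivial bound $BDT\le\mathcal R$ suffices. Otherwise $\eta_2|\hat u_{i,j}|\le1$. Let $y$ be a maximal point that maximizes $\sum_if_i$, and let $K_j$ contain it.

The gradient ascent bound [13] is

$$\sum_i\langle\hat g_{i,j},y-x_{i,j}\rangle\le\frac{D^2}{2\eta_1}+\frac{\eta_1}2\sum_i\|\hat g_{i,j}\|^2.$$

Its right side has expectation at most $BD\sqrt{2NT}$.

For $N>1$, the exponential weights bound [14] is

$$\sum_i\big(\hat u_{i,j}-\langle\pi_i,\hat u_i\rangle\big)\le\frac{\ln N}{\eta_2}+\eta_2\sum_{i,j'}\pi_{i,j'}\hat u_{i,j'}^2.$$

Taking expectations gives $\mathbb E\sum_i(f_i(h_{i,j})-f_i(X_i))\le2BD\sqrt{2NT\ln N}$, which also holds trivially for $N=1$. Summing (11) or (12) over the rounds and adding these two estimates proves the theorem. ∎
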